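# The limits of positivity in spectral density estimation by information projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bigot, Biscay, Loubes and Muñiz obtain a positive spectral density estimator by matching wavelet coefficients of the periodogram within an exponential family. We study how far their smoothness assumptions can be lowered. Suppose that $1\le f\le R$ and that $\log f$ lies in a Sobolev ball of order $0<s<1/2$. With compactly supported wavelets, the information projection of $f$ is bounded away from zero, uniformly in the dimension. If the covariances up to lag $m$ are matched instead, its worst-case minimum is $\exp(-m^{(1-2s)\beta+o(1)})$, where $\beta=\beta(R)$ is explicit and positive for every $R>1$. From $n$ Gaussian observations, both estimators reach the rate $n^{-2s/(2s+1)}$ in Kullback–Leibler discrepancy, yet the second can have prediction error above $\exp(n^\gamma)$, $\gamma>0$. Finally, for regular wavelets, $1\le p\le2$ and a known bound on $f$, the thresholding estimator keeps its rate over Besov classes with $s>1/p$, and can fail to exist when $s<1/p$.

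## 1 Introduction

An estimated spectral density must be non-negative to define a covariance function. It must also stay away from zero if that covariance is to be inverted, as in prediction. Information projection [6] gives positivity by fitting an exponential family to linear statistics of the data. Bigot, Biscay, Loubes and Muñiz [2] apply it to the wavelet coefficients of the periodogram. They state rates for a linear estimator when $\log f$ has Sobolev smoothness $s>1/2$, and for a thresholding estimator when $\log f\in B^s_{p,q}$ with $s>1/2+1/p$.

Their proofs rest on a perturbation lemma of Barron and Sheu [1]. In dimension $m$, it controls the logarithm of the projection when the relevant $L_2$ errors are at most $cm^{-1/2}$. Outside this range, Stone [12] obtained uniform bounds for log-spline projections of continuous densities, and Borwein and Lewis [4] proved $L_1$ convergence of maximum entropy estimates. The closest negative results we know concern Burg's entropy, where the fitted density is $|\varphi_m|^{-2}$ for an orthonormal polynomial $\varphi_m$. Denisov [7] showed that $\varphi_m$ can grow like a power of $m$ when $1\le f\le R$. Burg's density nevertheless stays above $c/m$.

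We show that the information projection can be far smaller. For the trigonometric family, which is Bloomfield's model [3], it can be exponentially small in a power of $m$, even when $f$ is arbitrarily close to white noise. We find this power as a function of $R$ and $s$. The effect survives sampling noise, and the loss used in [2] does not detect it. We also prove that compact support rules it out, and we locate the smoothness at which thresholding breaks down.

Section 2 gives the framework and the results. All proofs are in the Appendix. The letters $c,C$ denote positive constants that do not depend on $m$ or $n$.

## 2 Statistical framework

### 2.1 The model

Integrals and norms on $\mathbb T=\mathbb R/2\pi\mathbb Z$ refer to normalized Lebesgue measure.

**Assumption 1.** The observations $X_1,\dots,X_n$ come from a real, centred, stationary Gaussian sequence with covariances $\rho(h)=\int f(x)e^{-ihx}$.

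The periodogram is $I_n(x)=n^{-1}|\sum_tX_te^{itx}|^2$. Its mean is $K_n*f$, where $K_n$ is the Fejér kernel with coefficients $(1-|h|/n)_+$. For $R>1$, $M>0$ and $0\le s\le1/2$, put
$$\mathcal F_s(R,M)=\{f\text{ even}:1\le f\le R,\ |\log f|_s\le M\},\qquad |g|_s^2=\sum_{h\ne0}|h|^{2s}|\hat g(h)|^2 .$$
We use two losses,
$$\Delta(f;\hat f)=\int\Big(f\log\frac f{\hat f}-f+\hat f\Big),\qquad \mathrm{IS}(f;\hat f)=\int\Big(\frac f{\hat f}-1-\log\frac f{\hat f}\Big).$$
The first is the Kullback–Leibler discrepancy of [2]. The second, the Itakura–Saito divergence, is twice the relative entropy per observation between the two Gaussian processes.

### 2.2 Estimation by information projection

Let $\mathcal V$ be one of the following spaces, and let $P$ be the orthogonal projection onto it.

- The space $V_j$, of dimension $m=2^j$, of a periodized orthonormal multiresolution analysis. The scaling function $\phi$ is bounded and compactly supported, with $\sum_k\phi(\cdot-k)=1$.
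- The space $T_m$ of real trigonometric polynomials of degree at most $m$.

Let $f$ be integrable and positive a.e. The functional $\int(e^v-fv)$ is strictly convex on $\mathcal V$ and tends to infinity along every ray. Its minimizer $u$ is characterized by
$$\int(e^u-f)v=0\quad\text{for all }v\in\mathcal V.\tag{2.1}$$
The information projection is $\Pi f=e^u$. It minimizes $\Delta(f;\cdot)$ over $e^{\mathcal V}$, depends only on $Pf$, and commutes with multiplication by positive constants.

Both spaces satisfy $\|v\|_\infty\le C\sqrt m\|v\|_2$, the inequality behind the lemma of Barron and Sheu. They behave very differently beyond the range of that lemma.

**Theorem 2.1.** *Let $\mathcal V=V_j$. If $1\le f\le R$, then $\|\log\Pi f\|_\infty\le C(R,\phi)$ for every $j$.*

Define $\theta\in(0,\pi/2)$ and $\beta(R)$ by
$$\tan\theta-\theta=\frac{\pi}{R-1},\qquad\beta(R)=1-\frac{2\theta}\pi .\tag{2.2}$$
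The function $\beta$ increases continuously from $0$ to $1$. For example, $\beta=1/3$ at $R\approx5.6$ and $\beta=1/2$ at $R\approx15.6$.

**Theorem 2.2.** *Let $\mathcal V=T_m$, $R>1$, $M>0$ and $0\le s<1/2$. As $m\to\infty$,*
$$\inf_{f\in\mathcal F_s(R,M)}\min\Pi f=\exp\big(-m^{(1-2s)\beta(R)+o(1)}\big),\qquad \sup_{f\in\mathcal F_s(R,M)}\max\Pi f=m^{(1-2s)\beta(R)/2+o(1)} .$$
*For $s=1/2$, $\|\log\Pi f\|_\infty$ is bounded uniformly in $m$ and $f\in\mathcal F_s(R,M)$.*

Thus, for $T_m$, the approximation error $m^{-1/2}$ allowed by the perturbation lemma cannot be enlarged by any power of $m$.

### 2.3 Linear estimation

Let $m$ be the power of two with $m\le n^{1/(2s+1)}<2m$, as in [2, Theorem 2.5]. The estimator $\hat f=\Pi I_n$ exists almost surely.

**Theorem 2.3.** *Suppose that Assumption 1 holds, and let $R>1$, $M>0$, $0<s\le1/2$. The $O_P$ bounds below are uniform over $\mathcal F_s(R,M)$.*

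*(i) For both spaces, $\Delta(f;\hat f)=O_P(n^{-2s/(2s+1)})$.*

*(ii) If $\mathcal V=V_j$ or $s=1/2$, then $\|\log\hat f\|_\infty=O_P(1)$ and $\mathrm{IS}(f;\hat f)=O_P(n^{-2s/(2s+1)})$.*

*(iii) If $\mathcal V=T_m$ and $s<1/2$, then*
$$\lim_{n\to\infty}\ \sup_{f\in\mathcal F_s(R,M)}\mathbb P_f\big(\mathrm{IS}(f;\hat f)\ge e^{n^\gamma}\big)=\begin{cases}1&\text{if }\gamma<\beta(R)\dfrac{\min(s,1-2s)}{1+2s},\\[2mm]0&\text{if }\gamma>\beta(R)\dfrac{1-2s}{1+2s}.\end{cases}$$

The two exponents in (iii) agree for $1/3\le s<1/2$. For $s<1/3$ we do not determine the exact exponent in the presence of noise. The unfavourable densities depend on $n$.

The one-step predictor computed from $\hat f$ has mean square error $\exp(\int\log\hat f)\int f/\hat f$ on an independent copy of the process. In our examples $\int\log\hat f$ is bounded with probability tending to one, so the lower bound in (iii) applies to this error too. The predictor that always returns zero has error at most $R$.

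### 2.4 Adaptive estimation

Let $1\le p\le2$, $1\le q\le\infty$ and $s>0$. Suppose that $\phi$ and the wavelet $\psi$ are compactly supported and of class $C^r$ for an integer $r>s$. Let $F^s_{p,q}(M)$ consist of the spectral densities with $\|\log f\|_{B^s_{p,q}}\le M$. Following [2], take $2^{j_0-1}\le\log n\le2^{j_0}$, $2^{j_1-1}\le n/\log n\le2^{j_1}$, $\delta\ge6$ and
$$\xi_j=4\|f\|_\infty\Big(\sqrt{\frac{\delta\log n}n}+2^{j/2}\|\psi\|_\infty\frac{\delta\log n}n\Big)+\frac{2C_*}{\sqrt n}.$$
Since the mean is known, we use the bias constant $C_*=|f|_{1/2}$. Let $\tilde f\in V_{j_1}$ retain the scaling coefficients of $I_n$ at level $j_0$, together with its wavelet coefficients of modulus at least $\xi_j$ at levels $j_0\le j<j_1$. The estimator $\hat f^{HT}$ is the element of $e^{V_{j_1}}$ with $P\hat f^{HT}=\tilde f$, if there is one.

**Theorem 2.4.** *Suppose that Assumption 1 and the conditions above hold, and let $M>0$.*

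*(i) If $s>1/p$, then, uniformly over $F^s_{p,q}(M)$, $\hat f^{HT}$ exists with probability tending to one and $\Delta(f;\hat f^{HT})=O_P((n/\log n)^{-2s/(2s+1)})$.*

*(ii) If $s<1/p$, there are smooth $f_n\in F^s_{p,q}(M)$, with $1\le f_n\le R(\psi,\delta)$ and $C_*$ bounded, for which $\hat f^{HT}$ exists with probability tending to zero.*

**Remark 2.5.** The proof of [2, Theorem 2.6] requires $2^{j_1}(n/\log n)^{-2s/(2s+1)}\to0$, but this quantity diverges. Part (i) therefore also supplies a proof in the original range, for regular wavelets and known mean. We do not treat $s=1/p$.

## 3 Appendix

### 3.1 Technical results

For $f\in\mathcal F_s(R,M)$ there is $u_0\in\mathcal V$ with
$$\|u_0\|_\infty\le C,\qquad\|\log f-u_0\|_2\le Cm^{-s}.\tag{3.1}$$
One may take $P\log f$ in $V_j$ and a de la Vallée Poussin mean in $T_m$. We also use the fact that $|f|_s$ and $|\log f|_s$ are comparable when $\log f$ is bounded. Write $\Psi(t)=\min(|t|,t^2)$.

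**Lemma 3.1.** *Let $u_0\in\mathcal V$, and let $g=\log f$, $\log\tilde f$ and $u_0$ be bounded by $K_0$ in modulus. Put $e^u=\Pi f$ and $D=\|g-u_0\|_2$. With constants depending only on $K_0$,*
$$(u-u_0)(e^u-f)\ge c\Psi(u-u_0)-C(g-u_0)^2,\tag{3.2}$$
$$\int\Psi(u-u_0)+\|(u-u_0)(e^u-f)\|_1\le CD^2,\tag{3.3}$$
$$\Delta(f;\Pi\tilde f)\le C(D^2+\|\tilde f-f\|_2^2).\tag{3.4}$$

**Proof.** Where $|u-u_0|\ge2|g-u_0|$, the number $u-g$ has the sign of $u-u_0$ and at least half its modulus. Moreover $|e^u-e^g|\ge c\min(1,|u-g|)$. Elsewhere all terms in (3.2) are $O((g-u_0)^2)$. This proves (3.2). Its left side has integral zero by (2.1), which gives (3.3).

Let $d(a;y)=a\log(a/y)-a+y$ with $|\log a|\le K_0$. This is comparable to $(a-y)^2$ if $|\log y|\le K_0+1$, and to $y+|\log y|$ otherwise. Hence $d(f;y)\le Cd(\tilde f;y)+C(f-\tilde f)^2$ for all $y>0$. Now (3.4) follows from $\Delta(\tilde f;\Pi\tilde f)\le\Delta(\tilde f;e^{u_0})$. ∎

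**Lemma 3.2.** *Let $\mathcal V=T_m$, $0<f\le R$ and $e^u=\Pi f$. Then $\max e^u\le CR(1+\|u\|_\infty)^{1/2}$. In particular, $\min u=-\|u\|_\infty$ whenever $\|u\|_\infty\ge C(R)$.*

**Proof.** Let $x_0$ maximize $u$. Bernstein's inequality gives $|u''|\le m^2\|u\|_\infty$. So $u\ge u(x_0)-1/2$ within distance $m^{-1}(1+\|u\|_\infty)^{-1/2}$ of $x_0$. On this arc $K_m(x_0-\cdot)\ge cm$, while $K_m*e^u=K_m*f\le R$. ∎

For bounded real $k$, the statistic $\int kI_n$ is a quadratic form in a standard Gaussian vector. Its matrix has operator norm at most $\|f\|_\infty\|k\|_\infty/n$ and Frobenius norm at most $\|f\|_\infty\|k\|_2/\sqrt n$. Its variance is thus at most $2\|f\|_\infty^2\|k\|_2^2/n$. The usual deviation bound (see [2, Lemma 4.2]) gives
$$\mathbb P\Big(\Big|\int k(I_n-\mathbb EI_n)\Big|>2\|f\|_\infty\Big(\|k\|_2\sqrt{\frac tn}+\|k\|_\infty\frac tn\Big)\Big)\le2e^{-t}.\tag{3.5}$$
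Also, $\|\mathbb EI_n-f\|_2\le n^{-s}|f|_s$ for $s\le1/2$.

**Lemma 3.3.** *In the setting of Theorem 2.3, let $\nu=P(I_n-f)$. Uniformly over the class, $\mathbb E\|\nu\|_2^2\le Cm^{-2s}$ and $\|\nu\|_\infty\to0$ in probability. If $\mathcal V=T_m$, then $\|\nu\|_\infty\le Cm^{-s}\sqrt{\log m}$ with probability tending to one.*

**Proof.** Note that $m/n\asymp m^{-2s}$. Summing the variances over an orthonormal basis and adding the squared bias gives the first claim.

Apply (3.5) with $t=2\log m$, either to the $m$ scaling functions or to Dirichlet kernels centred at $8m$ equispaced points. Compact support in the first case, and Bernstein's inequality in the second, give $\|\nu-\mathbb E\nu\|_\infty\le C\sqrt{m\log m/n}$ with probability tending to one.

For $T_m$ we have $\mathbb E\nu=-\frac mn(Pf-K_m*f)$, which is $O(m\log m/n)$ uniformly. For $V_j$ we have $\|\mathbb E\nu\|_\infty\le C\sqrt m\,\|K_n*\phi_{j,0}-\phi_{j,0}\|_1$. This tends to zero because translation is continuous in $L_1(\mathbb R)$ and $m/n\to0$. ∎

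### 3.2 Proof of Theorem 2.1

Exponential localization is a classical tool for linear projections [9]; see [5] for linear wavelet projections. We apply it to the nonlinear equation (2.1).

Rescale the circle to length $m$, with Lebesgue measure. The orthonormal scaling functions $\phi_k$ are then uniformly bounded, vanish beyond a fixed distance from $k$, and sum to one. Put $\omega(x)=e^{-\epsilon\,\mathrm{dist}(x,x_0)}$ with $\epsilon\le1$. For $v=\sum c_k\phi_k$, put $Qv=\sum\omega(k)c_k\phi_k\in V_j$. Then
$$|Qv-\omega v|\le C\epsilon\sum_k\omega(k)|c_k||\phi_k|.$$
In particular, there is $\epsilon_0(\phi)>0$ such that
$$\omega/2\le Q1\le2\omega\qquad\text{for }\epsilon\le\epsilon_0.\tag{3.6}$$
Test (2.1) with $Q1$, taking $\epsilon=\epsilon_0$ and $x_0=k$. This gives $\int(e^u+f)|\phi_k|\le CR$ for every $k$.

Now write $u=\sum c_k\phi_k$ and test with $Qu$. Since $|c_k|\le\int|u\phi_k|$,
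$$\int\omega u(e^u-f)=\int(\omega u-Qu)(e^u-f)\le C\epsilon R\sum_k\omega(k)|c_k|\le C_1\epsilon R\int\omega|u|.$$
Pointwise, $u(e^u-f)\ge|u|/2-C(R)$. Fixing $\epsilon$ with $C_1\epsilon R\le1/4$ yields $\int\omega|u|\le C(R,\phi)$. As $x_0$ is arbitrary, all the $c_k$ are bounded, and so is $u$. ∎

### 3.3 Proof of Theorem 2.2

Here $\mathcal V=T_m$. The upper bound uses a superharmonic majorant, in the tradition of Pichorides' work on conjugate functions [11].

**Lemma 3.4.** *There is a continuous superharmonic function $U$ on $\{\operatorname{Re}z<R\}$ with $|U|\le\pi/2$, $U(0)=\pi\beta(R)/2$, and $U(z)\ge\arg z$ for $1\le\operatorname{Re}z<R$.*

**Proof.** The Schwarz–Christoffel map $\Lambda(\tau)=\log\tau-\tau$ sends the upper half-plane conformally onto $\{\operatorname{Im}z<\pi\}\setminus(-\infty,-1]$. The intervals $(0,1)$ and $(1,\infty)$ go to the two banks of the slit. Put $T=\tan\theta$, $\tau_0=1+iT$ and
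$$z(\tau)=\frac{R-1}{\pi i}\big(\Lambda(\tau)-\Lambda(\tau_0)\big),\qquad q(\tau)=(\tau-1)^2+T^2.$$
By (2.2), $\operatorname{Re}z=1+\frac{R-1}\pi\operatorname{Im}\Lambda$. The image of $z$ is therefore $\{\operatorname{Re}z<R\}$ with a half-line of $\{\operatorname{Re}z=1\}$ removed.

The quotient $z/q$ is holomorphic in the upper half-plane and has positive real part on $\mathbb R\setminus\{0\}$. It vanishes at infinity and grows logarithmically at $0$. By the Phragmén–Lindelöf principle its real part is positive throughout. Define $U(z(\tau))=\arg(z(\tau)/q(\tau))$.

This function is harmonic off the slit. It equals $\arg z$ on both banks, so it extends continuously. Evaluation at $\tau_0$ gives
$$U(0)=\arg(1-1/\tau_0)=\pi/2-\theta.$$
If $\operatorname{Im}\tau>0$ and $\operatorname{Re}z(\tau)\ge1$, then $\arg\tau\ge\operatorname{Im}\tau$, which forces $\operatorname{Re}\tau<1$. Hence $\operatorname{Im}q<0$ and $U-\arg z=-\arg q>0$.

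It remains to examine the slit. An interior point of it has preimages $\tau_1<1<\tau_2$, with $\log\tau_2-\log\tau_1=\tau_2-\tau_1$. The geometric mean is smaller than the logarithmic mean, so $\tau_1\tau_2<1$. Near this point $U-\arg z=-\arg q$. On the positive axis, the inward derivative of $-\arg q$ is $2(1-\tau)/q$, and $|z'|=(R-1)|1-\tau|/(\pi\tau)$. The two normal derivatives pointing away from the slit thus have sum
$$\frac{2\pi}{R-1}\Big(\frac{\tau_1}{q(\tau_1)}-\frac{\tau_2}{q(\tau_2)}\Big).$$
This is negative, because
$$\frac{q(\tau_1)}{\tau_1}-\frac{q(\tau_2)}{\tau_2}=(\tau_2-\tau_1)\Big(\frac{1+T^2}{\tau_1\tau_2}-1\Big)>0.$$
So $U$ is superharmonic across the open slit. The tip is removable since $U$ is continuous. ∎

**Proposition 3.5.** *Let $1\le f\le R$, $u_0\in T_m$, $\|u_0\|_\infty\le K_0$ and $D=\|\log f-u_0\|_2$. For $\beta(R)<b<1$,*
$$\|\log\Pi f\|_\infty\le C(R,K_0,b)\,(1+mD^2)^b.$$

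**Proof.** Let $e^u=\Pi f$ and $w=u_0-u$. Since $\|w\|_1\le C$ by (3.3), we may assume that $m$ is large. Identify $\mathbb T$ with the unit circle.

*Two holomorphic functions.* Let $E\in H^2$ have $E(0)=0$ and boundary real part $f-e^u$. By (2.1), it vanishes to order $m+1$ at the origin. Since $\operatorname{Re}E<R$, Schwarz's lemma applied to $E/(2R-E)$ gives
$$|E(z)|\le\frac{2R|z|^{m+1}}{1-|z|^{m+1}}.\tag{3.7}$$
Regard $w$ as a Laurent polynomial. Then $N=wE$ belongs to $H^2$, vanishes at $0$, and has boundary real part $(u-u_0)(e^u-f)$. By Lemma 3.1, there is a constant $A>0$ such that $N_1=N+A$ satisfies
$$\operatorname{Re}N_1\ge1+c|w|\ \text{ on }\mathbb T,\qquad|N(z)|\le\frac{CD^2}{1-|z|}\ \text{ in the disc}.\tag{3.8}$$

*The argument of $N_1$.* Fix $\eta\in(0,1/2)$ with $\frac\pi2\beta(R/(1-\eta))+3\eta\le\frac\pi2b$. Let $U$ be the function of Lemma 3.4 for $R/(1-\eta)$. Choose a large constant $C_1$ and put $\Omega=\{w<C_1\}$. Outside $\Omega$ we have $e^u\le\eta$. Hence $\operatorname{Re}E\ge1-\eta$ and $|N|\ge C_1/2$ there, so that $|\arg N_1-\arg E|\le\eta$. Thus, a.e. on $\mathbb T$,
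$$\arg N_1\le U\big(E/(1-\eta)\big)+\eta+\pi1_\Omega .$$
The left side is bounded and harmonic in the disc, and the first term on the right is bounded and superharmonic. With $\omega_z$ denoting harmonic measure, it follows that
$$\arg N_1(z)\le U\big(E(z)/(1-\eta)\big)+\eta+\pi\omega_z(\Omega).$$
The same holds for $-\arg N_1$, with $\bar E$ in place of $E$. Put $r=1-k/m$. By (3.7), for a large constant $k$,
$$|\arg N_1(z)|\le U(0)+2\eta+\pi\omega_z(\Omega)\qquad\text{for }|z|=r.\tag{3.9}$$

*The exceptional set.* We have $-w\le K_0+e^u\le K_0+R+|E|$. So $|N_1|\le C(1+|E|)^2$ on $\Omega$, that is,
$$1_\Omega\le C(1+|E|)^{1/4}|N_1|^{-1/8}.$$
If $G$ is holomorphic with positive real part and $0<t\le1/2$, then $|G|^t\le\sqrt2\operatorname{Re}G^t$, and therefore $\int|G|^td\omega_z\le\sqrt2|G(z)|^t$. Apply this to $R-E$ with $t=1/2$ and to $1/N_1$ with $t=1/4$. The Cauchy–Schwarz inequality and (3.7) give $\omega_z(\Omega)\le C|N_1(z)|^{-1/8}$ for $|z|=r$.

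By (3.9), at each point of this circle either $|N_1|\le C_2$ or $|\arg N_1|\le\pi b/2$. For a large constant $C_3$, the function $N_2=N_1+C_3$ therefore satisfies $|\arg N_2|\le\pi b/2$ on $|z|=r$, and hence on $|z|\le r$.

*Growth along a radius.* The Schwarz–Pick inequality for $N_2^{1/b}$ gives $|N_2'/N_2|\le2br/(r^2-|z|^2)$. Define $r_1\le r_2$ by
$$1-r_1=\min\{1,\max(D^2,2k/m)\},\qquad1-r_2=2k/m.$$
By (3.8), $|N_2|\le C$ on $|z|=r_1$. Integrating along radii gives $|N_2|\le C(1+mD^2)^b$ on $|z|=r_2$.

Let $x_0$ maximize $|w|$. By Bernstein's inequality, $|w|\ge\|w\|_\infty/2$ within distance $1/(2m)$ of $x_0$. This arc has harmonic measure at least $c$ from $r_2e^{ix_0}$. So (3.8) gives $\|w\|_\infty\le C\operatorname{Re}N_2(r_2e^{ix_0})$, which completes the proof. ∎

For the lower bound we choose the projection first, and then find a bounded density with the same covariances. The projection oscillates at frequency $m$ with a slowly varying amplitude. As in Denisov's examples [7], the amplitude is built from a fractional power.

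**Proposition 3.6.** *Let $0<b<\beta(R)$ and $0<\alpha<\alpha'<1$. Put $L=m^{-\alpha}$, $\ell=m^{-\alpha'}$ and $H=(L/\ell)^b$. For large $m$ there is a positive even trigonometric polynomial $f$, of degree at most $Cm$, such that*
$$\max f\le R\min f,\qquad\|f-1\|_2^2\le CL,\qquad\|\Pi f-1\|_1\le CL,$$
*and $\Pi f\ge c\sqrt H$ on a set of measure at least $c\ell/\sqrt H$.*

**Proof.** Let $\mathcal I_k(z)=\int e^{z\cos t}\cos kt$ be the modified Bessel functions. We use three standard facts [10, Chapter 10]:

- $z^{-k}\mathcal I_k(z)$ is an entire function of $z^2$, of modulus at most $\mathcal I_0(|z|)$.
- The zeros of $\mathcal I_0$ are purely imaginary and have modulus greater than $2$.
- $\mathcal I_0(z)\sim\mathcal I_1(z)\sim e^z/\sqrt{2\pi z}$ at infinity, uniformly in closed subsectors of the right half-plane.

Thus $a=\mathcal I_1/\mathcal I_0$ is odd, is bounded on $|\operatorname{Im}z|\le1$, and tends to $1$ in these sectors. On the real line $|a|<1$.

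*Admissible amplitudes.* Put
$$\Phi(z)=a(|z|)\frac{\bar z}{|z|}-\cos(\pi b/2)\,a(z),$$
and fix $\kappa$ with $\sin(\pi b/2)<\kappa<\cos\theta$. On the real line, $|\Phi|\le1-\cos(\pi b/2)<\kappa$, and $\Phi$ is uniformly continuous on $|\operatorname{Im}z|\le1/2$. Also, $|e^{it}-\cos(\pi b/2)|\le\sin(\pi b/2)$ for $|t|\le\pi b/2$. Hence, for some small $\eta>0$, we have $|\Phi|\le\kappa$ and $|a|\le C$ on
$$\mathcal D=\{|\operatorname{Im}z|\le3\eta\}\cup\{|z|\ge1/\eta,\ |\arg z|\le\pi b/2+\eta\}.$$
For $|S|\ge1/2$ and $|\arg S|\le\pi b/2$, let $\Gamma(S)=\eta\log S+\epsilon(S-1)$. If $\epsilon|S|\le\eta$, then $|\operatorname{Im}\Gamma|\le3\eta$. Otherwise $\Gamma$ lies within $2\eta$ of the sector $|\arg z|\le\pi b/2$, and its real part is at least $\eta\log(\eta/\epsilon)-\epsilon$. We can therefore fix $\epsilon>0$ so that $\Gamma$ takes its values in $\mathcal D$. Note that $1+|\Gamma(S)|\asymp|S|$.

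*The amplitude.* Put $\sigma=\ell/L$ and
$$\lambda(\zeta)=\frac{(1-\sigma)L^2\zeta}{(1+L-\zeta)^2},\qquad Z(x)=\Gamma\big((1-\lambda(e^{ix}))^{-b}\big).$$
For a small constant $c_0$, we have $|\lambda|\le1-\sigma/2$ and $|\lambda'|\le C/L$ on $|\zeta|\le e^{c_0\ell}$. So $Z$ and $a(Z)$ are holomorphic functions of $\zeta=e^{ix}$ in this disc, and they vanish at $\zeta=0$. In the strip $|\operatorname{Im}x|\le c_0\ell$ we get $|Z|\le CH\le Cm$ and $|Z'|\le C(1+|Z|)/\ell$. After decreasing $c_0$,
$$|Z(x)-Z(\operatorname{Re}x)|\le\tfrac1{100}\big(1+|Z(\operatorname{Re}x)|\big).\tag{3.10}$$
For real $x$ we have $\min(1,|Z|)\le C|\lambda|$, and $|1-\lambda|\asymp\sigma$ when $|x|\le\ell$. Consequently,
$$\int\min(1,|Z|)\le CL,\qquad|Z(x)|\asymp H\ \text{ for }|x|\le\ell.\tag{3.11}$$

*The projection.* Define $u_1=\operatorname{Re}(\bar Ze^{imx})-\log\mathcal I_0(|Z|)$ and $u=Pu_1$. Then
$$e^{u_1}=1+2\operatorname{Re}\sum_{k\ge1}B_ke^{ikmx},\qquad B_k=\Big(\frac{\bar Z}{|Z|}\Big)^k\frac{\mathcal I_k(|Z|)}{\mathcal I_0(|Z|)}.$$
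Extend $B_k$ and $\log\mathcal I_0(|Z|)$ to the strip by replacing $\bar Z$ with $Z^*(x)=\overline{Z(\bar x)}$ and $|Z|^2$ with $\varrho^2=ZZ^*$. By (3.10) there are two cases.

- If $|Z(\operatorname{Re}x)|\le1$, then $|Z^*|,|\varrho|\le1.02$ and $|\mathcal I_0(\varrho)-1|\le1/2$.
- Otherwise $|\arg\varrho|\le\pi/4$, $|Z^*/\varrho|\le2$ and $|\mathcal I_k(\varrho)|\le e^{\operatorname{Re}\varrho}\le C|\varrho|^{1/2}|\mathcal I_0(\varrho)|$.

The extensions are thus holomorphic, with
$$|B_1|\le C,\qquad|B_k|\le Cm2^k,\qquad|\log\mathcal I_0(\varrho)|\le Cm.$$
Their Fourier coefficients of order $h$ obey the same bounds multiplied by $e^{-c_0\ell|h|}$.

Call a function *negligible* if its supremum norm decreases faster than every power of $m$. Recall that $m\ell=m^{1-\alpha'}$. Since $Z$ has only positive frequencies, $u-u_1$ is negligible. So is $e^u-e^{u_1}$, because $e^{u_1}\le C\sqrt m$. The terms with $k\ge2$ contribute at most $\sum_{k\ge2}Cm^22^ke^{-c_0(k-1)m\ell}$ to $Pe^{u_1}$, which is negligible. Finally, $a(Z)e^{imx}$ has only frequencies above $m$. With $F=\Phi(Z)=B_1-\cos(\pi b/2)a(Z)$, we conclude that
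$$P\big(e^u-1-2\operatorname{Re}(Fe^{imx})\big)\ \text{ is negligible}.\tag{3.12}$$
On the real line, $|F|\le\kappa$, and $\|F\|_2^2\le CL$ by (3.11). Since $F$ has a bounded holomorphic extension to the strip, $|F'|\le C/\ell$ and $F-PF$ is negligible.

*The density.* By (2.2), the ratio of the first Fourier coefficient of $1+(R-1)1_{[-\theta,\theta]}$ to its mean is
$$\frac{(R-1)\sin\theta}{\pi+(R-1)\theta}=\cos\theta>\kappa .$$
Decrease $R$ slightly in this step function, take a Fejér mean of high order, and normalize. This gives a fixed positive polynomial $\chi(t)=1+2\sum_{k=1}^{k_0}\chi_k\cos kt$ with $\chi_1\ge\kappa$ and $\max\chi<R\min\chi$. The function
$$f_0=1+\frac{|F|}{\chi_1}\big(\chi(mx+\arg F)-1\big)=1+2\operatorname{Re}\sum_{k=1}^{k_0}F_ke^{ikmx},\qquad F_k=\frac{\chi_k}{\chi_1}|F|\Big(\frac F{|F|}\Big)^k,$$
takes its values in $[\min\chi,\max\chi]$. Here $F_1=F$, and each $F_k$ is Lipschitz with constant $C/\ell$.

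Form $f_1$ by replacing $F_1$ with $PF$, and each other $F_k$ with $K_m*F_k$. Then $\|f_1-f_0\|_\infty\le C\log m/(m\ell)\to0$ and $\|f_1-1\|_2^2\le CL$. The terms with $k\ge2$ now have only frequencies of modulus above $m$. So $P(e^u-f_1)$ is negligible by (3.12). Set
$$f=f_1+P(e^u-f_1).$$
Then $Pf=Pe^u$, which means that $\Pi f=e^u$ exactly. The claims about the degree, the range and $\|f-1\|_2$ follow. The function $f$ is even because $Z(-x)=\overline{Z(x)}$.

By (3.12), $\int e^u-1$ is negligible. Also $(1-e^{u_1})_+\le\min(1,2|Z|)$. So (3.11) gives $\|e^u-1\|_1\le CL$.

On $|x|\le\ell$, the phase $\varphi=mx-\arg Z$ has derivative $m+O(1/\ell)\sim m$, and
$$u=\tfrac12\log H-|Z|(1-\cos\varphi)+O(1).$$
The points of this arc where $\varphi$ is within $H^{-1/2}$ of $2\pi\mathbb Z$ form the required set. ∎

We can now finish the proof of Theorem 2.2. Proposition 3.5 and (3.1) give $\|\log\Pi f\|_\infty\le Cm^{(1-2s)b}$ for every $b\in(\beta(R),1)$, including when $s=1/2$. Lemma 3.2 then bounds $\max\Pi f$.

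Conversely, let $s<1/2$ and take $\alpha>2s$ in Proposition 3.6. Then $|\log f|_s\le Cm^s\sqrt L\to0$, so $f/\min f\in\mathcal F_s(R,M)$ for large $m$. We have $\max\Pi f\ge c\sqrt H$, and Lemma 3.2 gives $\min\Pi f\le e^{-cH}$. Let $\alpha\downarrow2s$, $\alpha'\uparrow1$ and $b\uparrow\beta(R)$. ∎

### 3.4 Proof of Theorem 2.3

**Upper bounds.** Fix a small $\eta>0$. By Lemma 3.3, with probability tending to one, $1-\eta\le f+\nu\le R+\eta$, and then $\hat f=\Pi(f+\nu)$. Part (i) follows from (3.1) and (3.4).

For $V_j$, Theorem 2.1 bounds $\|\log\hat f\|_\infty$. For $T_m$, we have $\|\log(f+\nu)-u_0\|_2^2=O_P(m^{-2s})$. Proposition 3.5 and the continuity of $\beta$ give $\|\log\hat f\|_\infty=O_P(m^{(1-2s)b})$ for every $b>\beta(R)$. The two losses are comparable when both logarithms are bounded, which proves (ii). The bound $\mathrm{IS}\le C\exp\|\log\hat f\|_\infty$ proves the second case of (iii).

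**Lower bound.** For small $\epsilon>0$, take $f$ and $e^u=\Pi f$ from Proposition 3.6, with
$$\alpha=2s+\epsilon,\qquad\alpha'=\min(3s,1)-\epsilon.$$
The loss IS is invariant under rescaling the data, so we may work with $f$ instead of $f/\min f$. Work on the event $\|\nu\|_\infty\le\tau:=Cm^{-s}\sqrt{\log m}$, whose probability tends to one. For large $m$, $L\le\tau^2$, and $\tau^3=o(\ell)$.

Write $\hat f=e^{\hat u}$. We compare $\hat u$ with $u+\nu$. Put $d=u+\nu-\hat u\in T_m$ and $\mathcal R=e^{u+\nu}-e^u-\nu$. Since $Pe^{\hat u}=Pe^u+\nu$,
$$\mathcal J:=\int(e^{u+\nu}-e^{\hat u})\,d=\int\mathcal Rd=\int(W*\mathcal R)\,d,$$
where $W=2K_{2m}-K_m$ reproduces $T_m$.

We have $|W|\le3K_m$ and $|\mathcal R|\le C\tau|e^u-1|+C\tau^2$. The function $K_m*|e^u-1|$ is at most $K_m*f+1\le C$, and its integral is at most $CL$. Hence
$$\|W*\mathcal R\|_\infty\le C\tau,\qquad\|W*\mathcal R\|_2\le C\tau^2 .$$
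Apply (3.3) with $u_0=0$ to $f$ and to $f+\nu$. This gives $\int\Psi(u)+\int\Psi(\hat u)\le C\tau^2$. So $d=d_1+d_2$ with $\|d_1\|_2\le C\tau$ and $\|d_2\|_1\le C\tau^2$. Therefore $\mathcal J\le C\tau^3=o(\ell)$.

The integrand defining $\mathcal J$ is non-negative. If $\max\hat f\le c_1\sqrt H$ for a sufficiently small $c_1$, the set in Proposition 3.6 alone contributes at least $c\ell$ to $\mathcal J$, which is impossible for large $m$. Thus $\max\hat f>c_1\sqrt H$, and Lemma 3.2 gives $\min\hat u=-\|\hat u\|_\infty\le-cH$.

By Bernstein's inequality, $\hat u\le-cH/2$ on an arc of length $1/m$. Hence
$$\mathrm{IS}(f;\hat f)\ge\frac{c'}m\,e^{cH/2},\qquad H=m^{b(\min(s,1-2s)-2\epsilon)}.$$
Taking $b$ close to $\beta(R)$ and $\epsilon$ small proves the first case of (iii). ∎

### 3.5 Proof of Theorem 2.4

Put $t_n=\sqrt{\log n/n}$. Let $b_{j,k}$ and $\hat b_{j,k}$ be the wavelet coefficients of $f$ and $I_n$. In both parts, $\|\log f\|_\infty$ and $C_*$ will be bounded. For large $n$ we then have
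$$\|f\|_\infty t_n\le\xi_j\le C_0\|f\|_\infty t_n\qquad(j_0\le j<j_1),$$
with $C_0=C_0(\psi,\delta)$. By (3.5) and the bias bound, with probability tending to one, $|\hat b_{j,k}-b_{j,k}|\le\xi_j/2$ at all these levels, and all scaling coefficients have error $O(t_n)$. We work on this event.

**Part (i).** Since $s>1/p$, the space $B^s_{p,q}$ is a Banach algebra embedded in $L_\infty$ and in the Sobolev space of order $1/2$. So $\|\log f\|_\infty$, $C_*$ and $\|f\|_{B^s_{p,q}}$ are bounded on the class. Put $s^*=s+1/2-1/p>1/2$.

At every level $j\ge j_0$, each wavelet coefficient of $\tilde f-f$ is at most $C\min(|b_{j,k}|,t_n)$ in modulus. For $j\ge j_1$ this uses $|b_{j,k}|\le C2^{-j/2}$. The standard thresholding calculation [8] gives
$$\|\tilde f-f\|_\infty\le C2^{j_0/2}t_n+C\sum_j2^{j/2}\min(2^{-js^*},t_n)\to0,$$
$$\|\tilde f-f\|_2^2\le C2^{j_0}t_n^2+C\sum_j\min\big(2^jt_n^2,\,t_n^{2-p}2^{-jps^*}\big)\le Ct_n^{4s/(2s+1)}.$$
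Thus $\tilde f$ is itself bounded above and away from zero, and $\hat f^{HT}=\Pi\tilde f$ exists. Apply (3.4) with $u_0=P\log f$, for which $D^2\le C2^{-2j_1s^*}\le Ct_n^2$.

**Part (ii).** Fix an even, smooth, compactly supported $h\ge0$ on $\mathbb R$ with $\max h=1$. Let $c_\lambda$, $\lambda\in\mathbb Z^2$, be its coefficients in the wavelet basis $(\psi_\lambda)$ of $L_2(\mathbb R)$, and let $c_*=\max|c_\lambda|$. The set $\Lambda=\{\lambda:|c_\lambda|\ge c_*/(16C_0)\}$ is finite.

For non-empty $S\subset\Lambda$, the function $G_S=\sum_{\lambda\in S}c_\lambda\psi_\lambda$ is continuous and non-zero, with integral zero. Hence there is $\gamma>0$ such that each $G_S$ is at most $-\gamma$ on some interval of length $\gamma$. Put $A=4/\gamma$.

Given $R>A+1$, choose an even, smooth, compactly supported $h_1\ge0$, with support disjoint from that of $h$, such that $\max h_1=R-1$ and $\|h_1\|_{L_2(\mathbb R)}\le\eta$. Here $\eta$ is a small constant. Choose an integer $J$ and define $f_n$ on $[-\pi,\pi]$ by
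$$\frac{Ac_*}{4C_0}\le2^{J/2}Rt_n\le\frac{Ac_*}{2C_0},\qquad f_n(x)=1+(Ah+h_1)(y),\quad y=\frac{2^Jx}{2\pi}.$$
Then $\|f_n\|_\infty=R$ and $C_*^2\le\|f_n-1\|_2\|f_n'\|_2=O(1)$. By dilation, $\|\log f_n\|_{B^s_{p,q}}=O(2^{J(s-1/p)})\to0$. So $f_n\in F^s_{p,q}(M)$ for large $n$. Also $2^{j_1-J}\ge cR^2/A^2$ with $c$ independent of $R$. For large $R$ and $n$, the indices in $\Lambda$ therefore correspond to levels in $[j_0,j_1)$.

The coefficient of $f_n$ indexed by $\lambda$ is $2^{-J/2}(Ac_\lambda+O(\eta))$. A coefficient is kept if its true modulus is at least $3\xi_j/2$, and discarded if it is below $\xi_j/2$. For small $\eta$, the kept indices thus form a non-empty subset $S$ of $\Lambda$.

The estimation errors of these finitely many coefficients are $O_P(n^{-1/2})=o_P(2^{-J/2})$. The scaling part of $\tilde f$ tends to $1$ uniformly. For small $\eta$ it follows that, with probability tending to one,
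$$\sup_x|\tilde f(x)-1-AG_S(y)|\le1.$$
So $\tilde f\le-2$ on an arc of length $2\pi\gamma2^{-J}$, and $|\tilde f|\le C'$ with $C'$ independent of $R$.

Let $v=Q1\in V_{j_1}$ be the positive function in (3.6), with $\epsilon=\epsilon_0$, centred at the midpoint of this arc. The proportion of its mass outside the arc is at most $C\exp(-c\,2^{j_1-J})$. For $R$ large enough, this gives $\int v\tilde f<0$. Any non-negative $g$ with $Pg=\tilde f$ would satisfy $\int v\tilde f=\int vg\ge0$. Hence $\hat f^{HT}$ does not exist. ∎
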